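\documentclass{jpsj2}
\usepackage{bm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\bm{1}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Statistical Mechanics of Optimal Ensemble Teacher Learning: A Crossover at $K^3$ Examples per Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abst{
In ensemble teacher learning, a student is trained on the answers of $K$ perceptrons that surround a true teacher, without being told which of them gave each answer. Hara and Miyoshi showed that a margin improves the perceptron learning rule toward the Hebbian learning rule, which was the best rule in their comparison. We determine how much better any student can do. We assume Gaussian inputs, equally accurate teachers with a common mutual direction cosine $0<q<1$, and a uniformly random orientation of the teachers. We take the thermodynamic limit at fixed $K$ and a fixed number $t$ of examples per weight. We prove that, as $t\to\infty$ and uniformly in $K$, the largest possible signal-to-noise ratio of a student is $(1+o(1))(It+Kb_K^2t^2)$, where $I$ and $b_K\asymp K^{-2}$ are explicit. The Hebbian value is $2t/\pi$. The bound holds for all students and is attained in polynomial time. A rule that uses each example only once attains it with the second term divided by four. Thus, for many teachers, the optimal inverse signal-to-noise ratio changes from order $1/t$ to order $K^3/t^2$ at $t\asymp K^3$. Every ensemble teacher can be identified once $t\gg K^2$, but this brings no gain at leading order while $t\ll K^3$.}

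\kword{ensemble teacher learning, lower bound, learning curve, mixture of linear classifiers, on-line learning, generalization error}

\begin{document}
\maketitle

\section{Introduction}

A student can become more accurate than the teachers from whom it learns if their errors point in different directions. Miyoshi and Okada formulated this situation with a true teacher, $K$ ensemble teachers, and a student who sees only the answers of the ensemble teachers.\cite{Miyoshi} For nonlinear perceptrons, Utsumi et al. found that the Hebbian learning rule benefits from the ensemble, whereas the benefit eventually disappears under the perceptron learning rule.\cite{Utsumi} Hara and Miyoshi restored the benefit with a margin $\kappa$.\cite{Hara} Their rule improves as $\kappa$ grows and tends to the Hebbian learning rule. This leaves open how far the Hebbian learning curve is from the best possible one, and how the best curve depends on $K$.

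For a single teacher, the optimal batch and on-line curves are known.\cite{OH,KC,Barbier} For several teachers, the answers form a mixture of linear classifiers. Sun et al. estimated the span of the classifiers for smooth response functions, with an angular error of order $t^{-1/2}$ from $t$ examples per weight.\cite{Sun} Chen et al. gave algorithms that recover the classifiers,\cite{Chen} and Diakonikolas et al. proved statistical query lower bounds.\cite{DKS} These works do not determine the optimal error. Order parameter equations for Bayes-optimal learning with several hidden units were derived for the committee machine,\cite{Schwarze,Aubin} and have been used to study when the units become individually learnable.\cite{Aubin,Defilippis} The question here is different: how much does learning the individual teachers help in learning the true teacher?

We answer this question for Gaussian inputs and for the equal overlaps considered by Hara and Miyoshi, with the teachers in a uniformly random orientation. In the thermodynamic limit, the optimal signal-to-noise ratio, defined in \S2, is
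\[
(1+o(1))\,(It+Kb_K^2t^2)\qquad\text{as $t\to\infty$, uniformly in $K$,}
\]
with explicit constants and $b_K\asymp K^{-2}$. The first term is what a student obtains by treating the ensemble as one noisy teacher. The second term arises because the probability of a positive answer jumps by $1/K$ at each teacher's decision boundary. It becomes important only at $t\asymp K^3$, long after the teachers can be identified.

In this paper, we first show from the order parameter equations of Hara and Miyoshi that no choice of margin produces the $t^2$ term. Next, we bound every student by the solutions of a matrix equation. The equation has the known replica form,\cite{Schwarze,Aubin} and we prove the required statement directly for discontinuous answers and prescribed overlaps. Then we construct learning rules. Finally, we bound all solutions of the equation, without assuming that they are symmetric in the teachers, and show that the rules meet the bound.

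\section{Model}

We consider a true teacher $\bm A$, ensemble teachers $\bm B_1,\ldots,\bm B_K$, and a student $\bm J$, all of which are vectors in $\mathbb R^N$. Let $B$ be the $N\times K$ matrix with columns $\bm B_k$, and let $\bar{\bm B}$ be the mean of these columns. The inner products of the teachers are deterministic and satisfy
\[
\frac{\|\bm A\|^2}{N}\to1,\qquad \frac{\bm A\cdot\bm B_k}{N}\to R_B,\qquad
\Sigma_N=\frac{B^TB}{N}\to\Sigma=(1-q)\Id+q\one\one^T .
\]
Here, $0<q<1$ is fixed and $\one=(1,\ldots,1)^T$. The limit of $\|\bar{\bm B}\|^2/N$ is $Q=(1+(K-1)q)/K$. Necessarily $R_B^2\le Q$, and we assume $R_B>0$.

Each example consists of an input $\bm x\sim\mathcal N(0,\Id/N)$ and an answer $\sigma=\sgn(v_{k'})$. Here, $v=B^T\bm x$, and $k'$ is uniformly distributed and hidden. The probability of the answer $\sigma$ is therefore
\[
p_\sigma(v)=\frac1K\sum_{k=1}^K\Theta(\sigma v_k),
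\]
where $\Theta$ is the step function. A student is any possibly randomized function of $m=\lfloor tN\rfloor$ independent examples that returns $\bm J\ne0$. It may know all the inner products of the teachers. We always let $N\to\infty$ first, at fixed $K$ and $t$.

We assume that the whole configuration of teachers is rotated by a uniformly random orthogonal matrix. The orientation has no effect on a student that commutes with rotations, as all the rules in refs.~\citen{Utsumi} and \citen{Hara} do. For such students, our results also apply to the teachers of ref.~\citen{Hara}, which are obtained by flipping signs of the elements of $\bm A$. Students that exploit a known coordinate basis are outside our setting.

Next, we define the measure of performance. The generalization error is $\epsilon_g=\pi^{-1}\arccos R_J$, where $R_J$ is the direction cosine between $\bm J$ and $\bm A$. The projection of $\bm A$ onto the span of the ensemble teachers is $(R_B/Q)\bar{\bm B}+o(\sqrt N)$. Given $B$ and the examples, the rest of $\bm A$ is uniformly oriented in the orthogonal complement. Hence, in probability,
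\begin{equation}
R_J=\frac{R_B}{Q}\,\frac{\bm J\cdot\bar{\bm B}}{\|\bm J\|\sqrt N}+o(1). \label{RJ}
\end{equation}
We say that the student has signal-to-noise ratio $\Gamma$ if
\[
R_J=\mathcal R(\Gamma):=\frac{R_B}{\sqrt{Q+1/\Gamma}},\qquad\text{so that}\qquad
\tan^2(\pi\epsilon_g)=\frac{Q-R_B^2}{R_B^2}+\frac1{R_B^2\Gamma}.
\]
The first term on the right is unavoidable, and we call the second term the excess error. If the squared overlap $(\bm J\cdot\bar{\bm B})^2/(N\|\bm J\|^2)$ equals $Q-e$ and $\bm J\cdot\bar{\bm B}>0$, then $\Gamma=1/e-1/Q$. The Hebbian learning rule has $\Gamma\sim2t/\pi$.\cite{Utsumi}

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. The constants in our results are
\begin{align}
\Lambda(r)&=\int\frac{\phi(z)\,dz}{\Phi(\sqrt r z)\Phi(-\sqrt r z)},\qquad
I(r)=\frac{\Lambda(r/(1+r))}{2\pi\sqrt{1-r^2}},\qquad \beta=\frac{\Lambda(q)}{\sqrt8\,\pi},\nonumber\\
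b_K&=\frac{2}{K\sqrt{2\pi}}\;\E\int\frac{\phi(z)^2\,dz}{j+\Phi(z)}. \label{bK}
\end{align}
Here, $j$ is binomial with $K-1$ trials and success probability $\Phi(\sqrt q\,\zeta)$, where $\zeta\sim\mathcal N(0,1)$. The function $I$ is increasing on $[0,1)$, and $I(0)=2/\pi$. A change of variables shows that it is a Fisher information:
\begin{equation}
I(r)=\E_{\omega\sim\mathcal N(0,r)}\sum_{\sigma=\pm1}\frac{\bigl[\partial_\omega\Phi(\sigma\omega/\sqrt{1-r})\bigr]^2}{\Phi(\sigma\omega/\sqrt{1-r})}. \label{I}
\end{equation}

\subsection{Ensemble teacher learning through a single perceptron}

We first examine rules $\bm J\to\bm J+f\bm x$ for $K\ge2$ within the order parameter equations of ref.~\citen{Hara}. Let $l=\|\bm J\|/\sqrt N$ and $u=\bm J\cdot\bm x/l$. We allow $f$ to depend on $u$, $\sigma$, $l$, $t$, and independent randomness. This includes any schedule of margins and step sizes, as well as the random margin suggested in ref.~\citen{Hara}.

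The student has the same direction cosine $\rho$ with every ensemble teacher, and $\rho(0)=0$. With $\bar v=\bar{\bm B}\cdot\bm x$, the equations are
\[
\frac{d(\rho l)}{dt}=\E f\bar v,\qquad \frac{d(l^2)}{dt}=2l\,\E fu+\E f^2 .
\]
Let $g_0=\partial_\omega\log\Phi(\sigma\omega/\sqrt{1-\rho^2})$ at $\omega=\rho u$. Gaussian integration by parts gives $\E[\bar v-\rho u\mid u,\sigma]=(Q-\rho^2)g_0$. Following Kinouchi and Caticha,\cite{KC} we complete the square and obtain
\[
\frac{d\rho^2}{dt}=\frac{2\rho}{l}(Q-\rho^2)\,\E fg_0-\frac{\rho^2}{l^2}\,\E f^2\le(Q-\rho^2)^2I(\rho^2).
\]
Since $\Gamma=1/(Q-\rho^2)-1/Q$, it follows that $\Gamma\le I(Q)t$. Thus, within these equations, every rule improves on the Hebbian excess error by at most a constant factor. This calculation is not used in the proofs below.

\section{Theory of Optimal Ensemble Teacher Learning}

In this section, we describe a student's knowledge by a $K\times K$ error matrix $V$ with $0\prec V\preceq\Sigma$. We write $v=\omega+\xi$, where the known part $\omega\sim\mathcal N(0,\Sigma-V)$ and the unknown part $\xi\sim\mathcal N(0,V)$ are independent. Define
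\[
\bar p_\sigma(\omega)=\E_\xi\,p_\sigma(\omega+\xi)=\frac1K\sum_k\Phi\Bigl(\frac{\sigma\omega_k}{\sqrt{V_{kk}}}\Bigr),\qquad
g(\omega,\sigma)=\nabla\log\bar p_\sigma(\omega),
\]
\[
F(V)=\E\,gg^T=\E_\omega\sum_\sigma\frac{\nabla\bar p_\sigma\nabla\bar p_\sigma^T}{\bar p_\sigma}.
\]
The function $g$ grows at most linearly, and $F$ is continuous. Gaussian integration by parts gives
\begin{equation}
\E_\xi\,\xi\,p_\sigma(\omega+\xi)=V\nabla\bar p_\sigma(\omega). \label{stein}
\end{equation}
If $V\preceq V'$, the function $\bar p_\sigma$ for $V'$ is a Gaussian average of that for $V$. The Cauchy--Schwarz inequality then gives
\begin{equation}
F(V')\preceq F(V). \label{mono}
\end{equation}
We call a matrix exchangeable if it is invariant under permutations of the teachers. The following lemma is proved in Appendix A.

\begin{lemma}\label{LF}
Consider a sequence of pairs $(K,V)$, where $0\prec V\preceq\Sigma$ is exchangeable and has diagonal elements $s^2\to0$. Let $F_d$ and $F_o$ be the diagonal and off-diagonal elements of $F(V)$, with $F_o=0$ if $K=1$. Then $sF_d/b_K\to1$ and $0\le K^2F_o=O(1)$. If $K\to\infty$, then also $K^2F_o\to I(q)$ and $K^2b_K\to\beta$.
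\end{lemma}

In particular, $K^2b_K$ lies between two positive constants that depend only on $q$.

\subsection{Order parameter equation for an arbitrary student}

\begin{proposition}\label{P}
Fix $K$ and $t$, and let $\mathcal V$ be the set of solutions $0\prec V\preceq\Sigma$ of
\begin{equation}
V^{-1}=\Sigma^{-1}+tF(V). \label{fp}
\end{equation}
For every student, every $a\in\mathbb R^K$, and every $\varepsilon>0$, with probability tending to one,
\[
\frac{(\bm J\cdot Ba)^2}{N\|\bm J\|^2}\le\sup_{V\in\mathcal V}a^T(\Sigma-V)a+\varepsilon .
\]
\end{proposition}

\noindent\textit{Proof.} In this proof, constants may depend on $K$, $q$, and $t$.

\textit{Step 1: Concentration of overlaps.} We use weak side information, as in ref.~\citen{EM}. In addition to the examples, reveal $W=hB+\sqrt hZ$, where $Z$ has independent standard Gaussian elements. Let $\langle\cdot\rangle$ be the posterior average of $B$, and let $\mathcal C$ be the $NK\times NK$ posterior covariance matrix. The standard identity for a Gaussian channel is
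\[
\frac{d}{dh}\E\,\mathrm{tr}\,\mathcal C=-\E\|\mathcal C\|_F^2 .
\]
Since $\mathrm{tr}\,\mathcal C=O(N)$, we can choose $0<h\le N^{-1/2}$ such that $\E\|\mathcal C\|_F^2=O(N^{3/2})$.

Put $\hat B=\langle B\rangle$ and $V_N=\Sigma_N-\hat B^T\hat B/N$. Let $B^0$ be the actual matrix of teachers, and let $B^1$ and $B^2$ be posterior samples. Given the data, these three matrices are independent and identically distributed. For $\Xi^i=B^i-\hat B$ and $i\ne j$, we have, in $L^2$,
\begin{equation}
\frac{(\Xi^i)^T\Xi^j}{N}\to0,\qquad \frac{\hat B^T\Xi^i}{N}\to0,\qquad \frac{(\Xi^i)^T\Xi^i}{N}-V_N\to0. \label{ov}
\end{equation}
The first two relations follow from the bound on $\mathcal C$. The third follows from the second and $(B^i)^TB^i=N\Sigma_N$.

The bound on $\mathcal C$ also gives $\bm J\cdot\Xi^0a/(\|\bm J\|\sqrt N)\to0$. Hence, the left side in the proposition is at most $\|\hat Ba\|^2/N+o(1)=a^T(\Sigma-V_N)a+o(1)$. We now take any subsequence along which $V_N$ converges in law to a random matrix $V$. It suffices to show that $V\in\mathcal V$ almost surely.

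\textit{Step 2: The limit is nonsingular.} The mutual information between $B$ and the data is at most $m\log2+O(hN)$. Let $\mathcal E$ be the event that $\|(B-\hat B)a\|\le\delta\sqrt N$ for some unit vector $a$. Suppose that $B$ were independent of $\hat B$. For each $a$, the vector $Ba$ is uniform on a sphere of radius of order $\sqrt N$. A $\delta$-net of the unit sphere in $\mathbb R^K$ would then give
\[
\Pr(\mathcal E)\le(3/\delta)^K(C\delta)^{N-1}\le(C'\delta)^{N/2}
\]
for small $\delta$ and large $N$. By the data processing inequality for relative entropy, the actual probability satisfies
\[
\limsup_N\Pr(\mathcal E)\le\frac{2t\log2}{\log(1/(C'\delta))}.
\]
Letting $\delta\to0$ and using eq.~(\ref{ov}), we obtain $V\succ0$ almost surely.

\textit{Step 3: Integration by parts.} Add one more example, and mark the resulting posterior quantities with a superscript $+$. Relative to the prior, the posterior density is proportional to $e^{\mathrm{tr}\,W^TB}\prod_{\mu=1}^{m+1}p_{\sigma_\mu}(B^T\bm x_\mu)$. Fix indices $k$ and $l$. Move the column $\bm B_l$ with the velocity
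\[
\bm U=\hat{\bm B}_k^+-Bc,\qquad c=\Sigma_N^{-1}B^T\hat{\bm B}^+_k/N .
\]
Thus, $\bm U$ is the component of $\hat{\bm B}_k^+$ orthogonal to all ensemble teachers.

Given the other columns, the prior of $\bm B_l$ is uniform on a sphere of dimension $N-K$. On this sphere, $\bm U$ is the gradient of the linear function $\hat{\bm B}_k^+\cdot\bm B_l$, so its divergence is $-(N-K)c_l$. Also, $\partial_lp_\sigma=\sigma\delta(v_l)/K$. The divergence theorem gives
\[
(N-K)\langle c_l\rangle^+=\langle\bm W_l\cdot\bm U\rangle^+
+\sum_{\mu=1}^{m+1}\frac{\sigma_\mu\langle(\bm U\cdot\bm x_\mu)\,\delta(\bm B_l\cdot\bm x_\mu)\rangle_\mu}{K\langle p_{\sigma_\mu}\rangle_\mu},
\]
where $\langle\cdot\rangle_\mu$ is the posterior without example $\mu$. We have $\langle c_l\rangle^+=(\Id-\Sigma_N^{-1}V_N^+)_{lk}$. The term containing $W$ is $O(\sqrt hN)=o(N)$ in $L^1$.

Let $\psi$ be continuous with compact support in the positive definite matrices. We multiply the identity by $\psi(V_N^+)/N$ and average. All examples contribute equally, and the conditional probability of $\sigma_\mu$ cancels the denominator. Thus,
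\begin{equation}
\E\,\psi(V_N^+)(\Id-\Sigma^{-1}V_N^+)_{lk}
=\frac{m+1}{NK}\sum_\sigma\sigma\,\E\Bigl[\psi(V_N^\sigma)\,(\hat{\bm B}_k^\sigma\cdot\bm x-c^\sigma\cdot v)\,\delta(v_l)\Bigr]+o(1). \label{ibp}
\end{equation}
Here, $\bm x$ is a fresh input and $v=(B^0)^T\bm x$. The superscript $\sigma$ refers to the posterior $\langle\,\cdot\,p_\sigma\rangle/\langle p_\sigma\rangle$ after $(\bm x,\sigma)$ is added, and $c^\sigma$ is evaluated at $B^0$. Inserting $\delta(v_l)$ amounts to multiplying by $(2\pi(\Sigma_N)_{ll})^{-1/2}$ and drawing $\bm x$ from the Gaussian law on the hyperplane orthogonal to $\bm B_l^0$. We denote the resulting probability by $\Pr'$. It leaves the joint law of $B^0$ and the old data unchanged.

\textit{Step 4: The denominator is rarely small.} We claim that, for either value of $\sigma$,
\begin{equation}
{\Pr}'(\langle p_\sigma\rangle\le\varepsilon)\le2K\varepsilon. \label{tour}
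\end{equation}
Let $\Omega$ be an independent antisymmetric Gaussian matrix. Under $\Pr'$, the direction of $\bm x$ has the same conditional law as that of $\Omega\bm B_l^0$. Let $\nu$ be the posterior law of $\bm B_l$, and put
\[
L(\bm b)=\nu\{\bm b':\sigma\,\bm b'\cdot\Omega\bm b>0\}.
\]
Then $\langle p_\sigma\rangle\ge L(\bm B_l^0)/K$. For almost every pair $(\bm b,\bm b')$, exactly one of $\bm b'\cdot\Omega\bm b$ and $\bm b\cdot\Omega\bm b'$ is positive. The set $S=\{L\le K\varepsilon\}$ therefore satisfies
\[
\tfrac12\nu(S)^2\le\int_SL\,d\nu\le K\varepsilon\,\nu(S),
\]
which proves eq.~(\ref{tour}). In particular, values of $\sigma$ with $\langle p_\sigma\rangle=0$ contribute nothing to eq.~(\ref{ibp}). For the actual answer under the original law, we simply have $\Pr(\langle p_\sigma\rangle\le\varepsilon)\le2\varepsilon$.

Adding an example thus multiplies the posterior by a factor whose supremum is bounded in probability. By eq.~(\ref{ov}), $(B^i)^TB^j/N=\Sigma-V_N+o(1)$ for $i\ne j$, and this remains true after $B^1$ and $B^2$ are reweighted. Hence, in probability, $V_N^+-V_N\to0$, $V_N^\sigma-V_N\to0$, and $c^\sigma$ approaches the $k$th column of $\Id-\Sigma^{-1}V_N$.

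Moreover, H\"older's inequality gives
\[
|\hat{\bm B}_k^\sigma\cdot\bm x|\le\langle|\bm B_k\cdot\bm x|^8\rangle^{1/8}\langle p_\sigma\rangle^{-1/8}.
\]
By eq.~(\ref{tour}) and the Cauchy--Schwarz inequality, the right side has a bounded second moment under $\Pr'$. Since $c^\sigma$ is bounded, the integrand in eq.~(\ref{ibp}) is uniformly integrable.

\textit{Step 5: Passage to the limit.} Under $\Pr'$, the vectors $\omega=\hat B^T\bm x$ and $\xi^i=(\Xi^i)^T\bm x$ are jointly Gaussian given the data and the matrices $B^i$. By eq.~(\ref{ov}), they converge in law jointly with $V_N$. Given $V$, the limit consists of independent vectors $\omega\sim\mathcal N(0,\Sigma-V)$ and $\xi^i\sim\mathcal N(0,V)$, conditioned on $\omega_l+\xi_l^0=0$. This conditioning does not affect $\xi^1$ or $\xi^2$.

Let $\chi(v)$ be $p_\sigma(v)$ or $v_kp_\sigma(v)$, and let $\bar\chi(\omega)$ be the average of $\chi(\omega+\xi)$ over $\xi\sim\mathcal N(0,V_N)$. Since $V\succ0$, the discontinuities of $\chi$ have zero limiting probability, and
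\[
\E'(\langle\chi\rangle-\bar\chi)^2=\E'\bigl[(\chi(\omega+\xi^1)-\bar\chi)(\chi(\omega+\xi^2)-\bar\chi)\bigr]\to0 .
\]
Together with eq.~(\ref{stein}), this gives $\hat{\bm B}_k^\sigma\cdot\bm x=\omega_k+(V_Ng(\omega,\sigma))_k+o(1)$.

The limiting terms that do not depend on $\sigma$ cancel in eq.~(\ref{ibp}). Averaging $\sigma\delta(\omega_l+\xi_l^0)/K$ over $\xi^0$ gives $\partial_l\bar p_\sigma(\omega)$. Therefore,
\[
\E\,\psi(V)(\Id-\Sigma^{-1}V)_{lk}=t\,\E\,\psi(V)(F(V)V)_{lk}.
\]
Since $\psi$, $k$, and $l$ are arbitrary, eq.~(\ref{fp}) holds almost surely. \hfill$\Box$

\subsection{Learning rules}

Next, we construct students that keep one vector for each ensemble teacher. We say that an $N\times K$ estimate $\hat B$ attains $V$ if, after the teachers are renumbered, both $\hat B^TB/N$ and $\hat B^T\hat B/N$ tend to $\Sigma-V$ in probability. The $k$th column then makes an angle with $\bm B_k$ whose squared sine tends to $V_{kk}$. If $V$ is exchangeable, eq.~(\ref{RJ}) shows that the mean of the columns is a student with
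\begin{equation}
\Gamma=\frac{K^2}{\one^TV\one}-\frac1Q=\one^TV^{-1}\one-\frac1Q. \label{GV}
\end{equation}

The first update below is a block form of Bayesian on-line learning.\cite{KC,Opper} The second is approximate message passing.\cite{Aubin,JM,TV}

\begin{lemma}\label{LU}
Suppose that $V$ has been attained and that $\tau N$ fresh examples are available.

(a) One pass through these examples attains $(V^{-1}+\tau F(V))^{-1}$.

(b) Suppose that $V\prec\Sigma$. For each fixed $n$, matrices arbitrarily close to the $n$th iterate of the map $V\mapsto(\Sigma^{-1}+\tau F(V))^{-1}$ can be attained in polynomial time.
\end{lemma}

\noindent\textit{Proof.} (a) Put $F=F(V)$ and $V'=(V^{-1}+\tau F)^{-1}$. The rule is
\begin{equation}
\hat B'=\hat B+YV',\qquad Y=\sum_\mu\bm x_\mu\,g(\hat B^T\bm x_\mu,\sigma_\mu)^T . \label{rule}
\end{equation}
We have $\E[g\mid\omega]=0$ and, by eq.~(\ref{stein}), $\E\,\xi g^T=VF$. Decompose each input into its projection onto the span of $B$ and $\hat B$ and an independent remainder. Gaussian regression and the law of large numbers give
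\[
Y=\tau(B-\hat B)F+Z+o(\sqrt N),
\]
where $Z$ is orthogonal to $B$ and $\hat B$, and $Z^TZ/N\to\tau F$. Hence,
\[
B-\hat B'=(B-\hat B)V^{-1}V'-ZV'+o(\sqrt N).
\]
The normalized Gram matrix of this error tends to $V'(V^{-1}+\tau F)V'=V'$. The error is asymptotically orthogonal to $\hat B$ and $Y$, and thus to $\hat B'$. This proves (a).

(b) We use the following special case of the state evolution theorem (ref.~\citen{JM}; Theorem 1 of ref.~\citen{TV}). Let $X$ be the $\tau N\times N$ matrix of inputs. Suppose that the rows of $(B,\hat B_0)$ are independent copies of a centered Gaussian vector, independent of $X$. Suppose also that each answer is a Lipschitz function of $v$ and an independent bounded variable. For smooth Lipschitz functions $g_n$, applied to each row, and fixed matrices $L_n$, put $G_{-1}=0$ and
\[
G_n=g_n(X\hat B_n-G_{n-1}L_n,\ \sigma),\qquad H_n=X^TG_n-\hat B_nC_n^T,\qquad \hat B_{n+1}=H_nL_{n+1}.
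\]
Let $(v,\omega)$ be Gaussian with covariance equal to the limiting normalized Gram matrix of $(B,\hat B_n)$. For $g_n=g_n(\omega,\sigma(v))$, define
\[
C_n=\tau\E\,\partial_\omega g_n,\qquad M_n=\tau\E\,\partial_vg_n,\qquad T_n=\tau\E\,g_ng_n^T ,
\]
and assume $T_n\succ0$. Then the second moments of the rows of $(B,H_n)$ converge to those of $(b,M_nb+z)$, where $b\sim\mathcal N(0,\Sigma)$ and $z\sim\mathcal N(0,T_n)$ are independent. The cited statement uses an empirical average for $C_n$. Replacing it by its limit changes each iterate by $o(\sqrt N)$.

We choose $g_n$ to be affine in $\sigma\in[-1,1]$ and smooth with compact support in $\omega$. The theorem then extends to our setting as follows. Replace $\sgn(v_{k'})$ by $v_{k'}/\delta$ clipped to $[-1,1]$. This changes a fraction $O(\delta)$ of the answers. Since $\|X\|$ is bounded, each iterate changes by $\sqrt N$ times a quantity that vanishes with $\delta$. The matrices $C_n$, $T_n$, and $M_n$ converge as $\delta\to0$, as is seen for $M_n$ by Gaussian integration by parts. For the initial condition, the iteration commutes with rotations. After a random rotation, $(B,\hat B_0)$ is within $o(\sqrt N)$ of a matrix with independent Gaussian rows. With the clipped answers, this difference changes each iterate by $o(\sqrt N)$.

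Now suppose that $\hat B_n$ attains $V_n\prec\Sigma$. Equation (\ref{stein}) gives $M_n=\tau\E\,g_ng^T$. Choose $g_n$ close to $g$ in $L^2$. Then $M_n$ and $T_n$ are both close to $\tau F(V_n)$. This matrix is positive definite, since $\omega$ is nondegenerate and the functions $\partial_k\bar p_+$ are linearly independent. Choose $L_{n+1}$ to be the limiting coefficient of the linear regression of $B$ on $H_n$. Then $\hat B_{n+1}$ attains
\[
V_{n+1}=(\Sigma^{-1}+M_n^TT_n^{-1}M_n)^{-1}\prec\Sigma .
\]
Induction and the continuity of $F$ prove (b). \hfill$\Box$

\medskip
We use two initial estimates. The first is Hebbian. By the law of large numbers, the direction $\bm e$ of $\sum_\mu\sigma_\mu\bm x_\mu$ over $t_0N$ examples has limiting direction cosine $\rho$ with each ensemble teacher, where
\begin{equation}
\rho^2=\frac{Q^2}{Q+\pi/(2t_0)}. \label{hebb}
\end{equation}
Thus, $\hat B=\rho\sqrt N\bm e\one^T$ attains $V=\Sigma-\rho^2\one\one^T$. For this matrix, eq.~(\ref{I}) gives $F(V)=I(\rho^2)\one\one^T/K^2$. One update (\ref{rule}) then yields
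\begin{equation}
\Gamma\ge\tau I(\rho^2). \label{single}
\end{equation}
All columns remain equal, so this rule trains only a single perceptron. The second initial estimate separates the teachers. It is constructed in Appendix B.

\begin{lemma}\label{LS}
There is a constant $C=C(q)$ with the following property. If $\delta=CK/\sqrt{t_0}<1-q$, then $V=\delta\,\Id$ can be attained in polynomial time by one pass through $3t_0N$ examples.
\end{lemma}

\section{Results}

We now evaluate eq.~(\ref{fp}) and the learning rules. Put
\[
\Gamma_*=I(q)\,t+Kb_K^2\,t^2 .
\]
Polynomial time refers to the dependence on $N$ at fixed $K$, $t$, and accuracy.

\begin{theorem}\label{T1}
For all $q,\varepsilon\in(0,1)$, there is $t_1=t_1(q,\varepsilon)$ such that the following statements hold for all $t\ge t_1$, $K\ge1$, and $0<R_B\le\sqrt Q$. Each holds in the model of \S2 with probability tending to one as $N\to\infty$.

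(i) Every student satisfies $R_J\le\mathcal R((1+\varepsilon)\Gamma_*)$.

(ii) A polynomial-time student satisfies $R_J\ge\mathcal R((1-\varepsilon)\Gamma_*)$.

(iii) A polynomial-time student that makes one pass through the examples satisfies
\[
R_J\ge\mathcal R\bigl((1-\varepsilon)(I(q)t+\tfrac14Kb_K^2t^2)\bigr).
\]
\end{theorem}

\begin{theorem}\label{T2}
For all $q,\varepsilon\in(0,1)$, there is $t_2=t_2(q,\varepsilon)$ such that the following statements hold for all $K\ge1$ and $t\ge t_2K^2$. Each holds in the model of \S2 with probability tending to one as $N\to\infty$.

(i) For every student and every $k$, the sine of the angle between $\bm J$ and $\bm B_k$ is at least $(1-\varepsilon)/(b_Kt)$.

(ii) A polynomial-time rule returns $K$ vectors whose angles with the respective ensemble teachers, after renumbering, have sines at most $(1+\varepsilon)/(b_Kt)$.
\end{theorem}

\noindent\textit{Proof of Theorems \ref{T1} and \ref{T2}.} It suffices to prove the statements with $o(1)$ in place of $\varepsilon$ along any sequence $(K,t)$ with $t\to\infty$. By passing to a subsequence, we may assume that $K$ is constant or tends to infinity. Writing $b=b_K$, we may also assume one of two cases:
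\[
\text{(A)}\quad bt\to\infty,\qquad\qquad\text{(B)}\quad bt\text{ is bounded}.
\]
Theorem \ref{T2} concerns only case (A). In case (B), $K\ge c\sqrt t$ for some $c>0$, and $\Gamma_*\sim I(q)t$. If $K$ is constant, we are in case (A), and $\Gamma_*\sim Kb^2t^2$.

\textit{Lower bound on the error.} Put $\lambda=(bt)^2$ in case (A) and $\lambda=\sqrt t$ in case (B). Define
\[
P_*=\lambda(\Id-\Pi)+\frac{\Gamma_*}{K}\Pi,\qquad\Pi=\frac{\one\one^T}{K}.
\]
For each $(K,t)$, take any solution $V$ of eq.~(\ref{fp}). Let $\theta$ be the smallest number such that $\theta\ge1$ and $V^{-1}\preceq\theta P_*$. We show that $\theta\to1$.

The exchangeable matrix $V_\theta=(\theta P_*)^{-1}\preceq V$ has diagonal elements
\[
s^2=\frac1\theta\Bigl(\frac{1-1/K}{\lambda}+\frac1{\Gamma_*}\Bigr)\to0 .
\]
We also have $s^2\ge(1-o(1))/(\theta\lambda)$. This follows from the first term if $K\to\infty$, and from $\Gamma_*\sim K\lambda$ if $K$ is constant. Lemma \ref{LF} applied to $V_\theta$ gives
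\[
F_d\le(1+o(1))\,b\sqrt{\theta\lambda},\qquad 0\le K(K-1)tF_o\le I(q)t+o(\Gamma_*).
\]
By eq.~(\ref{mono}), $V^{-1}\preceq\Sigma^{-1}+tF(V_\theta)$. The matrix on the right is exchangeable. Its eigenvalue on the orthogonal complement of $\one$ is
\[
\frac1{1-q}+t(F_d-F_o)\le(1+o(1))\sqrt\theta\,\lambda ,
\]
because $bt\sqrt\lambda$ equals $\lambda$ in case (A) and is $o(\lambda)$ in case (B). Its eigenvalue on $\one$, multiplied by $K$, is
\[
\frac1Q+KtF_d+K(K-1)tF_o\le(1+o(1))\sqrt\theta\,\Gamma_* ,
\]
because $Kbt\sqrt\lambda$ equals $Kb^2t^2$ in case (A) and is $O(t^{5/4}/K)=o(t)$ in case (B).

Thus, $V^{-1}\preceq(1+o(1))\sqrt\theta P_*$. The minimality of $\theta$ gives $\theta\le\max\{1,(1+o(1))\sqrt\theta\}$, and so $\theta\to1$. Consequently, uniformly over all solutions,
\[
\frac{\one^TV\one}{K^2}\ge\frac{1-o(1)}{\Gamma_*},\qquad V_{kk}\ge\frac{1-o(1)}{\lambda}.
\]
Proposition \ref{P} with $a=\one/K$, together with eq.~(\ref{RJ}), proves Theorem \ref{T1}(i). Taking $a$ to be a coordinate vector proves Theorem \ref{T2}(i).

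\textit{Attainability in case (B).} Use eq.~(\ref{single}) with $t_0=\sqrt t$ and $\tau=t-t_0$. Since $K\to\infty$, we have $\rho^2\to q$. Hence, $\Gamma\ge(1-o(1))I(q)t$ is attained in one pass.

\textit{Attainability in case (A).} Use Lemma \ref{LS} with $t_0=K\sqrt t$. Since $t/K^2\to\infty$, we have $\delta\to0$, and the remaining time is $\tau=t-3t_0\sim t$. Put $I'=I(q)$ if $K\to\infty$ and $I'=0$ if $K$ is constant. In both situations, $I(q)t=I't+o(\Gamma_*)$.

Fix $\gamma\in(0,1)$. Write $F=(F_d-F_o)\Id+F_o\one\one^T$ and note that $F_o=O(b)$. By Lemma \ref{LF}, there is $\bar s>0$ such that, sufficiently far along the sequence,
\begin{equation}
F(V)\succeq\gamma\Bigl(\frac bs\,\Id+\frac{I'}{K^2}\one\one^T\Bigr) \label{Flow}
\end{equation}
for every exchangeable $V$ with $0\prec V\preceq s^2\Id$ and $s\le\bar s$.

First, consider the exact iterates $V_n$ of the map in Lemma \ref{LU}(b), starting from $\delta\,\Id$. They are exchangeable. By eq.~(\ref{Flow}), $V_n\preceq s_n^2\Id$, where
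\[
s_0^2=\delta,\qquad s_{n+1}^2=\frac{s_n}{\gamma\tau b}.
\]
The sequence $s_n$ tends monotonically to $1/(\gamma\tau b)$, so it stays below $\bar s$. Applying eq.~(\ref{Flow}) once more gives
\[
\liminf_n\one^TV_n^{-1}\one\ge\gamma^2Kb^2\tau^2+\gamma I'\tau .
\]
We take $n$ large and use Lemma \ref{LU}(b) and eq.~(\ref{GV}). Since $\gamma$ is arbitrary, this proves Theorem \ref{T1}(ii). The bound $(V_n)_{kk}\le s_n^2$ proves Theorem \ref{T2}(ii).

Finally, divide the remaining examples into $n$ equal blocks and apply Lemma \ref{LU}(a) to each block. By induction and eq.~(\ref{Flow}),
\[
V_j^{-1}\succeq\lambda_j\Id+\frac{j\gamma\tau I'}{nK^2}\one\one^T,\qquad
\lambda_0=\frac1\delta,\qquad\lambda_{j+1}=\lambda_j+\frac{\gamma\tau b}{n}\sqrt{\lambda_j}.
\]
The recursion is the Euler scheme for $d\lambda/dt=\gamma b\sqrt\lambda$. Hence, $\lambda_n\to(\delta^{-1/2}+\gamma b\tau/2)^2$ as $n\to\infty$. Equation (\ref{GV}) now proves Theorem \ref{T1}(iii). \hfill$\Box$

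\medskip
We next compare these results with the known learning curves. For $K=1$ and $R_B=1$, eq.~(\ref{bK}) gives $b_1\simeq0.721$. Theorem \ref{T1} then reproduces the Bayes-optimal curve $\epsilon_g\simeq0.442/t$ and the on-line curve $\epsilon_g\simeq0.88/t$.\cite{OH,KC} For any fixed $K$, the optimal excess error is of order $t^{-2}$, whereas the rules of \S2.1 give at best order $t^{-1}$. When $Q=R_B^2$, the unavoidable error vanishes, and the optimal generalization error is $\epsilon_g\sim1/(\pi R_B\sqrt Kb_Kt)$. This occurs at $K=10$ for the values $R_B=0.8$ and $q=0.6$ used in ref.~\citen{Hara}.

When both $K$ and $t$ are large,
\[
\Gamma_*\sim t\Bigl(I(q)+\beta^2\frac{t}{K^3}\Bigr).
\]
For $t\ll K^3$, the single perceptron of eq.~(\ref{single}) is therefore optimal at leading order among all students. No student improves the Hebbian excess error in this range by more than the factor $(1+o(1))\pi I(q)/2$. For $q=0.6$, numerical integration gives $I\simeq1.09$ and $\beta^2\simeq0.72$. The largest improvement factor is then about $1.71$, and the two terms of $\Gamma_*$ are equal at $t\simeq1.5K^3$.

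Finally, we interpret the exponent three. By Theorem \ref{T2}, each teacher can be learned with an angular error of about $K^2/(\beta t)$, which is small once $t\gg K^2$. The mean of $K$ uncorrelated errors of this size has a squared size of $K^3/(\beta^2t^2)$. This falls below the value $1/(It)$, which is available without separating the teachers, only when $t$ is of order $K^3$. Theorem \ref{T1} shows that the two precisions add, and that no student can do better at leading order.

\section{Conclusion}

We determined the optimal learning curve of ensemble teacher learning for Gaussian inputs and randomly oriented teachers with equal overlaps. The result holds in the thermodynamic limit for large $t$, uniformly in the number of teachers, and the lower bound is met in polynomial time including its constants. For a fixed ensemble, the excess error can be reduced from the order $t^{-1}$ of the Hebbian learning rule to order $t^{-2}$, and no further. For a large ensemble, there is a range $K^2\ll t\ll K^3$ in which every teacher can be identified, but a single perceptron is still optimal at leading order. We have not shown that the factor $1/4$ in our one-pass rule is optimal for on-line learning with $K\ge2$.

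\appendix

\section{Evaluation of the matrix $F$}

Here, we prove Lemma \ref{LF}. Let $w$ be the off-diagonal element of $V$, with $w=0$ if $K=1$. Then $|w|\le s^2$. For small $s$, we can write $\omega_j=c+\sqrt d\,z_j$, where $c\sim\mathcal N(0,q-w)$, the $z_j$ are independent standard Gaussian variables, and $d=1-q-s^2+w$.

Given $c$, the variables $\Phi(\omega_j/s)\in[0,1]$ are independent and have mean $P=\Phi(c/\sqrt{d+s^2})$. Let $S_n$ be the sum of $n$ of them, and let $\phi_a$ be the density of $\mathcal N(0,a)$. The two values of $\sigma$ contribute equally to $F$. Substituting $\omega_1=sz$ and $\omega_2=sz'$, we obtain
\begin{align*}
K^2sF_d&=2\int\phi(z)^2\,\phi_d(sz-c)\,\phi_{q-w}(c)\;
\E\Bigl[\frac{K}{\Phi(z)+S_{K-1}}\Bigm|c\Bigr]dz\,dc,\\
K^2F_o&=2\int\phi(z)\phi(z')\,\phi_d(sz-c)\phi_d(sz'-c)\,\phi_{q-w}(c)\\
&\qquad\qquad\times\E\Bigl[\frac{K}{\Phi(z)+\Phi(z')+S_{K-2}}\Bigm|c\Bigr]dz\,dz'\,dc .
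\end{align*}

We first find integrable bounds that do not depend on $K$. Replacing the summands of $S_n$ by Bernoulli variables of mean $P$ can only increase the mean of a convex function. Hence,
\begin{equation}
\E\Bigl[\frac1{1+S_n}\Bigm|c\Bigr]\le\frac1{(n+1)P},\qquad
\E\Bigl[\frac1{(1+S_n)^2}\Bigm|c\Bigr]\le\frac2{(n+1)^2P^2}. \label{inv}
\end{equation}
For $0<a\le1$, we have $a+S_n\ge a(1+S_n)$. The two conditional means in the integrals are therefore at most $1/(\Phi(z)P)$ and $2/(\sqrt{\Phi(z)\Phi(z')}P)$, respectively.

The Gaussian tail bound gives $\phi(z)^2/\Phi(z)\le Ce^{-z^2/3}$ and $1/P\le C(1+|c|)e^{c^2/(2d)}$. Since $(sz-c)^2\ge(1-s)c^2-sz^2$, we have
\[
\frac{\phi_d(sz-c)}{P}\le C(1+|c|)\,e^{s(c^2+z^2)/(2d)}.
\]
Also, $\phi_{q-w}(c)\le Ce^{-c^2/2}$ and $\phi_d\le C$. For small $s$, the two integrands are thus bounded by $Ce^{-(z^2+c^2)/8}$ and $Ce^{-(z^2+z'^2+c^2)/8}$, where $C$ depends only on $q$. In particular, $K^2F_o=O(1)$.

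We may now assume that $K$ is constant or tends to infinity, and apply dominated convergence. Put $P_0=\Phi(c/\sqrt{1-q})$, and note that $\phi_{1-q}\phi_q=(2\pi)^{-1/2}\phi_{q(1-q)}$. If $K$ is constant, $S_{K-1}$ converges in law to a binomial variable with success probability $P_0$. This gives $sF_d\to b_K$.

If $K\to\infty$, then $S_{K-1}/K$ and $S_{K-2}/K$ tend to $P_0$ in probability. By the second bound in eq.~(\ref{inv}), both conditional means tend to $1/P_0$. Thus,
\[
K^2sF_d\to\frac1{\sqrt\pi}\int\frac{\phi_{1-q}\phi_q}{P_0}\,dc=\beta,\qquad
K^2F_o\to2\int\frac{\phi_{1-q}^2\phi_q}{P_0}\,dc=I(q).
\]
The first integral with $s=w=0$ and binomial $S_{K-1}$ equals $K^2b_K$. The same argument therefore gives $K^2b_K\to\beta$. \hfill$\Box$

\section{Initial separation of the ensemble teachers}

Here, we prove Lemma \ref{LS}. We use the mirroring method of Sun et al.\cite{Sun} to reduce the problem to a fixed dimension. There we identify the teachers by their moments, in the spirit of ref.~\citen{Chen}.

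First, compute the Hebbian direction $\bm e$ from $t_0N$ examples. By taking $C(q)$ large, we may assume $t_0\ge\pi/(2q)$. Then $\rho^2\ge q/2$ by eq.~(\ref{hebb}). Let $P_e$ be the projection orthogonal to $\bm e$. From another $t_0N$ examples, form
\[
D=-\frac1{t_0N}\sum_\mu\sigma_\mu\,\sgn(\bm e\cdot\bm x_\mu)\,P_e(N\bm x_\mu\bm x_\mu^T-\Id)P_e .
\]
For independent standard Gaussian variables $u$ and $y$, integration in polar coordinates gives
\[
\E\bigl[\sgn(u)\,\sgn(ru+\sqrt{1-r^2}\,y)\,(1-y^2)\bigr]=\frac2\pi r\sqrt{1-r^2}.
\]
Let $r_k\to\rho$ be the direction cosine between $\bm e$ and $\bm B_k$. Conditionally on $\bm e$ and $B$, it follows that
\[
\E D=\frac1K\sum_k\frac{2r_k}{\pi\sqrt{1-r_k^2}}\,\frac{P_e\bm B_k\bm B_k^TP_e}{\|\bm B_k\|^2}.
\]
Each quadratic form of $D$ in a unit vector is an average of independent subexponential variables. Bernstein's inequality and a $1/4$-net of the sphere give $\|D-\E D\|\le C_1/\sqrt{t_0}$ with probability tending to one.

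Let $\mathcal W$ be spanned by $\bm e$ and the $K$ leading eigenvectors of $D$ on the orthogonal complement of $\bm e$. The rank of $\E D$ is at most $K$. Thus, every unit vector $\bm n\perp\mathcal W$ satisfies $\bm n^TD\bm n\le\|D-\E D\|$, and hence $\bm n^T(\E D)\bm n\le2C_1/\sqrt{t_0}$. This gives $\sum_k(\bm n\cdot\bm B_k)^2/N\le\delta/2$ for a suitable $C(q)$. Therefore,
\begin{equation}
B^T(\Id-P_{\mathcal W})B/N\preceq(\delta/2)\,\Id, \label{res}
\end{equation}
where $P_{\mathcal W}$ is the projection onto $\mathcal W$.

Next, we estimate $P_{\mathcal W}B$. Choose an orthonormal basis of $\mathcal W$ beginning with $\bm e$. Let $a_k$ and $\zeta$ be the coordinates of the projections of $\bm B_k/\|\bm B_k\|$ and $\sqrt N\bm x$. Then
\[
\E[\sigma\mid\zeta]=m_a(\zeta):=\frac1K\sum_k\E_y\,\sgn\bigl(a_k\cdot\zeta+\sqrt{1-\|a_k\|^2}\,y\bigr).
\]
With probability tending to one, $a=(a_1,\ldots,a_K)$ lies in the compact set on which $\|a_k\|\le1$ and $a_{k1}\ge\sqrt q/2$ for all $k$. The map $a\mapsto m_a$ is continuous in $L^2$. For a unit vector $n$ and a Hermite polynomial $\mathrm{He}_j$ of odd degree,
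\[
\E\,m_a(\zeta)\,\mathrm{He}_j(n\cdot\zeta)=\E[\sgn(y)\mathrm{He}_j(y)]\;\frac1K\sum_k(n\cdot a_k)^j ,
\]
and the first factor on the right is nonzero. The odd moments determine the odd part of the finitely supported measure $\sum_k\delta_{a_k}$. This measure is supported in an open half-space, so its odd part determines it. Thus, $m_a$ determines $a$ up to a permutation.

Use $\lceil\sqrt N\rceil$ further examples to minimize the empirical squared error of $m_a$ over a grid of mesh $1/\log N$ in the compact set. By Hoeffding's inequality and a union bound, the fitted function converges to the true one in $L^2$. By compactness, the fitted parameters converge up to a permutation. After renumbering, we obtain $\tilde B=P_{\mathcal W}B+o(\sqrt N)$.

Finally, put $S=\tilde B^T\tilde B/N$ and $S_0=\Sigma-\delta\,\Id\succ0$. We have $\tilde B^TB/N=S+o(1)$. By eq.~(\ref{res}), $S\succeq S_0$ with probability tending to one. With an independent standard Gaussian matrix $Z$, define
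\[
\hat B=\tilde BS^{-1}S_0+Z\,(S_0-S_0S^{-1}S_0)^{1/2}.
\]
Both $\hat B^TB/N$ and $\hat B^T\hat B/N$ tend to $S_0$, as required. The procedure stores one $N\times N$ matrix and $O(K)$ vectors of length at most $N$, and it reads each example once. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Miyoshi} S. Miyoshi and M. Okada: J. Phys. Soc. Jpn. {\bf 75} (2006) 044002.
\bibitem{Utsumi} H. Utsumi, S. Miyoshi, and M. Okada: J. Phys. Soc. Jpn. {\bf 76} (2007) 114001.
\bibitem{Hara} K. Hara and S. Miyoshi: arXiv:1608.06562.
\bibitem{OH} M. Opper and D. Haussler: Phys. Rev. Lett. {\bf 66} (1991) 2677.
\bibitem{KC} O. Kinouchi and N. Caticha: J. Phys. A {\bf 25} (1992) 6243.
\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a: Proc. Natl. Acad. Sci. U.S.A. {\bf 116} (2019) 5451.
\bibitem{Sun} Y. Sun, S. Ioannidis, and A. Montanari: Proc. Mach. Learn. Res. {\bf 32} (2014) 721.
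\bibitem{Chen} A. Chen, A. De, and A. Vijayaraghavan: Proc. Mach. Learn. Res. {\bf 167} (2022) 205.
\bibitem{DKS} I. Diakonikolas, D. M. Kane, and Y. Sun: arXiv:2310.11876.
\bibitem{Schwarze} H. Schwarze: J. Phys. A {\bf 26} (1993) 5781.
\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborov\'a: arXiv:1806.05451.
\bibitem{Defilippis} L. Defilippis, F. Krzakala, B. Loureiro, and A. Maillard: arXiv:2603.17896.
\bibitem{EM} A. El Alaoui and A. Montanari: IEEE Trans. Inf. Theory {\bf 68} (2022) 7423.
\bibitem{Opper} M. Opper: Phys. Rev. Lett. {\bf 77} (1996) 4671.
\bibitem{JM} A. Javanmard and A. Montanari: Inf. Inference {\bf 2} (2013) 115.
\bibitem{TV} N. Tan and R. Venkataramanan: arXiv:2304.02229.
\end{thebibliography}
\end{document}
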